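# When Is a Good Initial Estimator Enough? A Sharp Threshold for Local Convergence in Nonconvex Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when an accurate initial estimator of a rank-$r$ matrix can be refined, for losses that are $\mu$-strongly convex and $L$-smooth between matrices of rank at most $r$. The answer changes at an explicit constant $\kappa_\star\approx 6.114$, which is the same for every rank and dimension. If $L/\mu<\kappa_\star$, factorized gradient descent converges linearly, up to statistical error, from a ball of constant relative radius. If $L/\mu>\kappa_\star$, spurious local minima can lie arbitrarily close to the unknown matrix. Moreover, for $d\times d$ matrices, every algorithm then needs $\exp(\Omega(r(d-r)))$ evaluations of the loss and its gradient to reduce the initial error by one percent, however small that error is. For algorithms that evaluate only matrices of rank at most $r$, this holds even if the loss is strongly convex on the whole space. The constant $\kappa_\star$ comes from a one-dimensional extremal problem whose solution contains an arc of a logarithmic spiral.

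## 1 Introduction

Nonconvex methods for low-rank matrix estimation usually have two stages. The first produces an estimator near the unknown matrix $X^*$. The second writes this estimator as $UV^\top$ and refines the factors by gradient descent. Wang, Zhang and Gu (2016) proposed a general framework of this kind, in which the loss is only required to be strongly convex and smooth between pairs of rank-$r$ matrices. Their initialization needs the ratio $L/\mu$ of the two parameters to be below $4/3$. Their guarantee for the second stage is stated for every ratio. This reflects a common view: conditioning may make it hard to get close to $X^*$, but only affects the speed of convergence afterwards.

In this paper, we ask whether the second stage has a threshold of its own. *For which values of $L/\mu$ do the rank-$r$ conditions guarantee that a sufficiently accurate initial estimator can be refined?* We show that there is a threshold, and that it equals

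$$
\kappa_\star=1+\min_{0<\beta<\pi/4}\ \frac{1}{\tan^2\beta}\left(\frac{e^{(\pi/2-2\beta)\tan\beta}}{\cos2\beta}-1\right)\approx6.114. \tag{1.1}
$$

The minimum is attained because the expression diverges at both endpoints. The minimizer is $\beta\approx0.513$. No proof uses these numerical values.

Below $\kappa_\star$, we prove that gradient descent has a basin of attraction whose relative radius depends only on $\mu$ and $L$. Above $\kappa_\star$, no algorithm with a subexponential number of queries has such a basin. In particular, the local convergence theorem of Wang et al. (2016) needs an additional hypothesis in that range. Control of the loss at one more rank is enough, and we find the sharp dependence of the basin radius on the smoothness constant at that rank.

**Notation.** We write $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$, and use $\|A\|$, $\|A\|_2$ and $\|A\|_*$ for the Frobenius, spectral and nuclear norms. The set of $d_1\times d_2$ matrices of rank at most $r$ is $\mathcal M_r$. The matrix $[U;V]$ stacks $U$ above $V$, and $x_+=\max\{x,0\}$. For a differentiable function $f$ of a matrix or a scalar, let
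$$D_f(Y,X)=f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle .$$

## 2 Related Work

Local linear convergence of factorized gradient descent was proved for matrix sensing by Tu et al. (2015), and under conditions on the factorized objective by Chen and Wainwright (2015). Bhojanapalli et al. (2015) and Park et al. (2016) treated convex losses with Lipschitz gradients. The recent framework of Cui and Xu (2026) needs only local assumptions, but these include a Lipschitz bound on the full gradient in spectral norm. Zhang et al. (2019) and Bi and Lavaei (2020) found neighborhoods free of spurious minima under restricted isometry assumptions on the Hessian. Under such Hessian assumptions, the sharp threshold for a globally benign landscape at the exact rank is $L/\mu=3$; see Zhang et al. (2018), McRae and Zhang (2026) and the revised version of T. Zhang (2024). None of these guarantees covers all losses satisfying the pairwise rank-$r$ conditions.

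Besides Wang et al. (2016), the closest works are Barber and Ha (2017) and Ha et al. (2018), which use the same pairwise conditions. Barber and Ha showed that local convergence is governed by the size of the gradient relative to the curvature of the constraint set, and they assume a gradient bound throughout a neighborhood. Our hard instances exploit the mechanism they identified. For $\nabla f(X^*)=0$, Ha et al. exclude spurious second-order stationary points everywhere if $L/\mu<2$. For larger ratios, they exclude them from the set where $\|\nabla f(X)\|_2<2\mu\,\sigma_r(X)$. The size of this neighborhood depends on the individual loss. To our knowledge, $L/\mu<2$ was the widest range in which these conditions alone were known to give a uniform guarantee, and no failure of local refinement was known at any ratio.

Our proofs borrow three further ideas. The reduction of convergence to a curvature inequality and a smoothness inequality follows Tu et al. (2015) and Wang et al. (2016). The bound on the derivative of the square root of a nonnegative function is a pointwise form of an inequality of Glaeser (1963). Hiding a perturbation in a random spherical cap is a classical device in oracle lower bounds (Nemirovski and Yudin, 1983).

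## 3 Low-Rank Matrix Estimation

### 3.1 General Problem Setup

Let $X^*\in\mathbb R^{d_1\times d_2}$ have rank $r<\min\{d_1,d_2\}$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. The data enter through a continuously differentiable loss $f:\mathbb R^{d_1\times d_2}\to\mathbb R$. We measure the noise by $\epsilon=\|\nabla f(X^*)\|_2$, so that $\epsilon=0$ in the noiseless case.

Write $X^*=U^*V^{*\top}$ with $U^{*\top}U^*=V^{*\top}V^*$, where both factors have $r$ columns, and put $Z^*=[U^*;V^*]$. This matrix is unique up to an orthogonal factor on the right, and $\sigma_i^2(Z^*)=2\sigma_i$. The error of $Z=[U;V]$ is
$$d(Z,Z^*)=\min_{O^\top O=I_r}\|Z-Z^*O\|.$$

### 3.2 An Illustrative Calculation

A straight line in factor space traces a parabola $X(y)=X^*+yA+y^2B$ in $\mathcal M_r$. The function $\varphi(y)=f(X(y))$ satisfies

$$D_\varphi(y,x)=D_f\big(X(y),X(x)\big)+(y-x)^2\langle\nabla f(X(x)),B\rangle. \tag{3.1}$$

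Suppose that $\|A\|=1$ and $B$ is small. The rank-$r$ conditions then confine the secant curvatures $2D_\varphi(y,x)/(y-x)^2$ to an interval of length about $L-\mu$. However, the last term of (3.1) shifts this interval by an amount that depends on $x$. The shift need not be small near $X^*$, because the conditions give little control of the gradient normal to $\mathcal M_r$. The constant $\kappa_\star$ is the smallest ratio at which such a moving interval allows a second critical point.

There is no such effect for sparse vectors. Near a vector with $k$ nonzero entries, the $k$-sparse vectors form a linear space.

## 4 The Algorithm

We study the method of Wang et al. (2016). Its objective is
$$F(Z)=f(UV^\top)+\tfrac18\|U^\top U-V^\top V\|^2 .$$
Let $\mathcal C$ be a closed convex set that contains $Z^*O$ for every orthogonal $O$. Examples are the whole space and suitable sets of matrices with bounded row norms.

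**Algorithm 1 (Gradient Descent).** Given $Z^0$ and a step size $\eta$, iterate
$$Z^{t+1}=\mathcal P_{\mathcal C}\big(Z^t-\eta\nabla F(Z^t)\big),$$
where $\mathcal P_{\mathcal C}$ is the Euclidean projection. With $X=UV^\top$ and $S=U^\top U-V^\top V$, the gradient is
$$\nabla F(Z)=\big[\nabla f(X)V+\tfrac12US;\ \ \nabla f(X)^\top U-\tfrac12VS\big].$$

Our lower bound applies to a much larger class of methods. An *$N$-query algorithm* adaptively chooses $N$ matrices of any rank, receives $f$ and $\nabla f$ at each, and outputs a matrix $\widehat X$. It may use randomness and unlimited computation.

## 5 Main Theory

We begin with the conditions on the loss. The first combines Conditions 5.3 and 5.4 of Wang et al. (2016).

**Condition 5.1 (Restricted Strong Convexity and Smoothness).** There are constants $0<\mu\le L$ such that, for all $X,Y\in\mathcal M_r$,
$$\frac\mu2\|Y-X\|^2\le D_f(Y,X)\le\frac L2\|Y-X\|^2 .$$

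The second condition is assumed only where stated. It holds, for instance, if $f$ is convex with an $M$-Lipschitz gradient.

**Condition 5.2 (One More Rank).** There is a constant $M\ge L$ such that, for all $X\in\mathcal M_r$ and $Y\in\mathcal M_{r+1}$,
$$0\le D_f(Y,X)\le\frac M2\|Y-X\|^2 .$$

### 5.1 Results on Local Convergence

**Theorem 5.3 (Gradient Descent).** Suppose that Condition 5.1 holds. In each of the following cases there are positive constants $c_1,\dots,c_4$, depending only on $\mu$ and $L$, for which the conclusion below holds.

- (a) $L/\mu<\kappa_\star$. In this case set $R_0^2=c_2\sigma_r$.
- (b) $L/\mu$ is arbitrary and Condition 5.2 holds. In this case set $R_0^2=c_2\sigma_r/M$.

If $d(Z^0,Z^*)\le R_0$, $0<\eta\le c_1/\sigma_1$ and $c_4r\epsilon^2/\sigma_r\le R_0^2$, then for every $t\geq 0$ Algorithm 1 satisfies
$$d^2(Z^t,Z^*)\le(1-c_3\eta\sigma_r)^t\,d^2(Z^0,Z^*)+\frac{c_4r\epsilon^2}{\sigma_r}.$$

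**Remark 5.4.** The new part is (a), which assumes nothing quantitative about the loss outside $\mathcal M_r$. Its rate and statistical error have the same dependence on $r$, $\sigma_1$, $\sigma_r$ and the noise as those stated by Wang et al. (2016). Part (b) adapts their argument and that of Park et al. (2016). We include it to show that $M$ affects the radius, but not the step size or the rate.

### 5.2 Results Above the Threshold

Let $X^0$ be the $d_1\times d_2$ matrix with $I_r$ in its upper left corner and zeros elsewhere. Let $Z^0=[I_r;0;I_r;0]$ be its balanced factorization, and take $\mathcal C$ to be the whole space.

**Theorem 5.5 (Lower Bound).** Suppose that $L/\mu>\kappa_\star$. There are positive constants $\rho_0,c_5,c_6$, depending only on $\mu$ and $L$, with the following property. Let $0<\rho\le\rho_0$ and $1\le m\le\min\{d_1,d_2\}-r$. Then there are $C^\infty$ losses $f_\theta$ and rank-$r$ matrices $X^*_\theta$, indexed by the unit sphere of $\mathbb R^{m\times r}$, such that Condition 5.1 holds and
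$$\nabla f_\theta(X_\theta^*)=0,\qquad 1\le\sigma_r\le\sigma_1\le1+\rho^2,\qquad d(Z^0,Z_\theta^*)=\rho .$$
They have three further properties.

1. The matrix $X^0$ is a strict local minimizer of $f_\theta$ on $\mathcal M_r$. Hence $Z^0$ is a spurious local minimizer of $F$ and a fixed point of Algorithm 1.

2. If $\theta$ is uniformly distributed, then every $N$-query algorithm, even one that knows the family, satisfies
$$\mathbb P\Big(\|\widehat X-X_\theta^*\|\le0.99\,\|X^0-X_\theta^*\|\Big)\le(N+1)e^{-c_5rm}.$$

3. There is a loss $\widetilde f_\theta$ that has the same values and gradients as $f_\theta$ on $\mathcal M_r$, is $\mu$-strongly convex on the whole space, and has a $(c_6m/\rho^2)$-Lipschitz gradient. Property 1 holds for $\widetilde f_\theta$. Property 2 holds for $\widetilde f_\theta$ if the queries are restricted to $\mathcal M_r$.

**Corollary 5.6.** Fix $\mu$, $L$, $r$, $d_1$ and $d_2$. There are positive constants $c_1,\dots,c_4$ for which the conclusion of Theorem 5.3, with $R_0^2=c_2\sigma_r$, holds for all $X^*$ and all losses satisfying Condition 5.1 if and only if $L/\mu<\kappa_\star$.

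**Remark 5.7.** Two further aspects of these results are sharp.

First, take $m=1$. The loss $\widetilde f_\theta$ satisfies Condition 5.2 with $M=O(\rho^{-2})$, and gradient descent stalls at distance $\rho$. Thus, above $\kappa_\star$, the radius of order $\sqrt{\sigma_r/M}$ in Theorem 5.3(b) is optimal up to a factor depending on $\mu$ and $L$. Below $\kappa_\star$, the radius does not depend on $M$.

Second, the matrices of $\mathcal M_r$ within distance $2\rho$ of $X^0$ have a $\delta\rho$-net of size $(C/\delta)^{O(r(d_1+d_2))}$ (Candès and Plan, 2011, Lemma 3.1). The net point of smallest loss has error at most $\delta\rho\sqrt{L/\mu}$. Hence, for $d_1=d_2\ge2r$ and $m=d_1-r$, the exponent $rm$ has the optimal order.

**Remark 5.8.** Theorem 5.8 in the October 2016 version of Wang et al. asserts a uniform basin under the rank-$r$ conditions for every $L/\mu$. Property 1 shows that this fails above $\kappa_\star$, even without noise. The gap is in their Lemma C.2, which applies an inequality for globally smooth convex functions with the restricted constant $L$. In our examples, $\|\nabla f_\theta(X^0)\|_2$ stays constant as $\rho\to0$.

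These losses are constructed for the purpose, and we do not claim that they arise from a standard observation model. Gaussian matrix regression, for example, satisfies the conditions at rank $r+1$ with the same order of sample size, so Theorem 5.3(b) applies to it.

## 6 Conclusions

Under rank-$r$ restricted strong convexity and smoothness, a uniform guarantee of local linear convergence holds exactly when $L/\mu<\kappa_\star$. Gradient descent works throughout this range, and above $\kappa_\star$ every algorithm needs exponentially many queries in the worst case. At $L/\mu=\kappa_\star$ we have ruled out a uniform contraction factor for gradient descent. We have not determined whether spurious minima can approach $X^*$ at this single value.

## A Proofs of the Main Theory

### A.1 Proof of Theorem 5.3

Fix $Z=[U;V]$. Rotate $Z^*$ so that $H=Z-Z^*=[H_U;H_V]$ has norm $d(Z,Z^*)$. We use the notation
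$$X=UV^\top,\quad \Delta=X-X^*,\quad B=H_UH_V^\top,\quad S=U^\top U-V^\top V,\quad \mathcal E=\|\Delta\|^2+\|S\|^2 .$$
Note that $\|B\|\le\|B\|_*\le\|H\|^2/2$. Let $\bar f(\cdot)=D_f(\cdot,X^*)$ and $G=\nabla\bar f(X)=\nabla f(X)-\nabla f(X^*)$. Then $D_{\bar f}=D_f$, and both $\bar f$ and its gradient vanish at $X^*$.

The following two lemmas are proved in Sections B.1 and B.2.

**Lemma A.1 (Curvature).** In either case of Theorem 5.3,
$$\langle G,\Delta+B\rangle\ge\gamma\|\Delta\|^2-K\|H\|^4 .$$
In case (a), $\gamma>0$ and $K$ depend only on $\mu$ and $L$. In case (b), $\gamma=\mu/2$ and $K=M/8$.

**Lemma A.2 (Smoothness).** Under Condition 5.1,
$$\|\nabla F(Z)\|^2\le(2L^2+5/2)\,\|Z\|_2^2\,(\mathcal E+r\epsilon^2).$$

*Proof of Theorem 5.3.* Expanding the squares and using $U^{*\top}U^*=V^{*\top}V^*$ gives
$$\|ZZ^\top-Z^*Z^{*\top}\|^2=4\|\Delta\|^2+\|S\|^2-2\|U^\top U^*-V^\top V^*\|^2\le4\mathcal E .$$
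By Lemma D.1,
$$\mathcal E\ge(\sqrt2-1)\sigma_r\|H\|^2\ge\tfrac25\sigma_r\|H\|^2. \tag{A.1}$$

Let $S'=H_U^\top H_U-H_V^\top H_V$, so that $\|S'\|\le\|H\|^2$. Differentiating $F(Z^*+yH)$ at $y=1$ gives
$$\langle\nabla F(Z),H\rangle=\langle G,\Delta+B\rangle+\langle\nabla f(X^*),\Delta+B\rangle+\tfrac14\langle S,S+S'\rangle .$$
The last term is at least $(\|S\|^2-\|H\|^4)/8$. Since $\Delta$ has rank at most $2r$, the middle term is bounded in absolute value by
$$\epsilon\big(\sqrt{2r}\|\Delta\|+\tfrac12\|H\|^2\big)\le\tfrac\gamma2\|\Delta\|^2+\tfrac14\|H\|^4+C_1r\epsilon^2,\qquad C_1=\tfrac1\gamma+\tfrac14 .$$
With $\gamma_1=\min\{\gamma/2,1/8\}$, Lemma A.1 therefore yields
$$\langle\nabla F(Z),H\rangle\ge\gamma_1\mathcal E-(K+1)\|H\|^4-C_1r\epsilon^2 .$$

Choose $c_2$ so that $R_0^2\le\gamma_1\sigma_r/(5(K+1))$. This is possible in case (b) because $K+1\le M(1/8+1/L)$. If $\|H\|\le R_0$, then (A.1) gives $(K+1)\|H\|^4\le\gamma_1\mathcal E/2$, and we also have $\|Z\|_2\le2\sqrt{\sigma_1}$.

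Take $c_1=\gamma_1/(16L^2+20)$, and let $Z^+$ be the iterate following $Z$. The projection is nonexpansive and fixes $Z^*$. Hence Lemma A.2 and (A.1) give
$$
\begin{aligned}
d^2(Z^+,Z^*)&\le\|H\|^2-2\eta\langle\nabla F(Z),H\rangle+\eta^2\|\nabla F(Z)\|^2\\
&\le\|H\|^2-\tfrac12\eta\gamma_1\mathcal E+\eta(2C_1+1)r\epsilon^2\\
&\le(1-c_3\eta\sigma_r)\|H\|^2+c_3\eta\sigma_r\cdot\frac{c_4r\epsilon^2}{\sigma_r},
\end{aligned}
$$
where $c_3=\gamma_1/5$ and $c_4=(2C_1+1)/c_3$. The right side is a convex combination of two numbers that are at most $R_0^2$. The iterates thus stay in the ball, and the theorem follows by induction. $\square$

### A.2 Proof of Theorem 5.5

The construction uses two scalar functions, which we obtain in Section B.3.

**Lemma A.3.** Let $0<\zeta<1/(\kappa_\star-1)$. There are numbers $|b|<1/2$ and $0<\tau<1/4$, and $C^\infty$ functions $h,\nu:\mathbb R\to\mathbb R$ with bounded first and second derivatives, such that:

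- (i) $|\nu(x)|\le\frac12$ and $|2D_h(y,x)-\nu(x)(y-x)^2|\le\frac12(y-x)^2$ for all $x,y$;
- (ii) $h=0$ and $\nu=-\frac12$ on $(-\infty,\tau]$;
- (iii) $\nu(1)=b$, $\nu'(1)=0$ and $h'(1)=b-\frac12-\zeta$.

**Parameters.** Let $c_0=(L+\mu)/2$. Since $\mu/(L-\mu)<1/(\kappa_\star-1)$, we can fix $0<W<L-\mu$ such that $\zeta=c_0/W-1/2$ lies in the range of Lemma A.3. Put $\xi=(L-\mu-W)/4$.

**Geometry near $X^0$.** We write $E=X-X^0$ throughout. Let $J$ have ones at the positions $(r+i,r+i)$ for $1\le i\le m$, and zeros elsewhere. Define
$$q(E)=\sum_{i=1}^m\sum_{j=1}^rE_{r+i,j}E_{j,r+i},\qquad \psi(X)=\langle J,E\rangle-q(E).$$
Then $|2q(E)|\le\|E\|^2$ and $\|\nabla q(E)\|\le\|E\|$. The next lemma, proved in Section B.4, shows that $\psi$ nearly vanishes on $\mathcal M_r$ close to $X^0$, although $\nabla\psi(X^0)=J$.

**Lemma A.4.** Every $X\in\mathcal M_r$ satisfies $2|\langle J,E\rangle|\le\|E\|^2$. If $X,Y\in\mathcal M_r$ are both within distance $e\le1/2$ of $X^0$, then $|\psi(X)|\le2e^3$ and $|\psi(Y)-\psi(X)|\le8e^2\|Y-X\|$.

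**The unknown matrix.** For $\theta\in\mathbb R^{m\times r}$ with $\|\theta\|=1$, let $\Theta$ have entries $\Theta_{r+i,j}=\Theta_{j,r+i}=\theta_{ij}/\sqrt2$, and zeros elsewhere. Then $\|\Theta\|=1$ and $\nabla q(\Theta)=\Theta$.

Let $U_\theta$ and $V_\theta$ both have the form $[I_r;\rho\theta/\sqrt2;0]$, with $d_1$ and $d_2$ rows respectively. Set $Z^*_\theta=[U_\theta;V_\theta]$ and
$$X_\theta^*=U_\theta V_\theta^\top=X^0+\rho\Theta+\rho^2\Xi .$$
Here $\Xi$ equals $\theta\theta^\top/2$ in rows and columns $r+1,\dots,r+m$ and vanishes elsewhere, so $\|\Xi\|\le1/2$. The factors are balanced, and the nonzero singular values of $X^*_\theta$ are the eigenvalues of $I_r+\rho^2\theta^\top\theta/2$. Since $\|Z^0-Z_\theta^*O\|^2=2\|I_r-O\|^2+\rho^2$, we have $d(Z^0,Z^*_\theta)=\rho$.

**The loss.** Let $\chi(A)\in[0,1]$ be a fixed smooth function of $\|A\|^2$ that equals $1$ for $\|A\|\le1$ and $0$ for $\|A\|\ge2$. Its gradient and Hessian have norms bounded independently of the dimension. For a constant $R\ge3$, write
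$$\chi_R(X)=\chi\big(E/(R\rho)\big),\qquad s=\langle E,\Theta\rangle/\rho,$$
and define
$$
\begin{aligned}
f_\theta(X)={}&\frac{c_0}2\|E\|^2-Wb\langle J,E\rangle+W\chi_R(X)\big[\rho^2h(s)+\nu(s)\psi(X)\big]\\
&-c_0\rho^2\langle\Xi,X-X_\theta^*\rangle\,\chi\Big(\frac{X-X_\theta^*}{\tau\rho}\Big).
\end{aligned} \tag{A.2}
$$
The term containing $h$ shapes the loss along $\mathcal M_r$. The term containing $\nu$ supplies the shift in (3.1), and the last term makes $X^*_\theta$ exactly stationary. For $\rho\le1$, the last term is supported where $s\ge1-2\tau>\tau$ and $\|E\|\le2\rho$.

The following lemma is proved in Section B.5.

**Lemma A.5.** There are $R\ge3$, $0<\rho_0\le10^{-3}$ and $C$, depending only on $\mu$ and $L$, such that for $\rho\le\rho_0$ and all $X,Y\in\mathcal M_r$,
$$(\mu+\xi)\|Y-X\|^2\le2D_{f_\theta}(Y,X)\le(L-\xi)\|Y-X\|^2 .$$
Moreover, $\nabla f_\theta$ is $(C\sqrt m/\rho)$-Lipschitz on the whole space.

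*Proof of Theorem 5.5.* Lemma A.5 gives Condition 5.1. At $X^*_\theta$ we have $s=1$ and $\nabla\psi=J-\rho\Theta$, and both cutoffs equal $1$ nearby. By Lemma A.3(iii),
$$
\begin{aligned}
\nabla f_\theta(X^*_\theta)&=c_0(\rho\Theta+\rho^2\Xi)-WbJ+W\rho h'(1)\Theta+Wb(J-\rho\Theta)-c_0\rho^2\Xi\\
&=\rho\big(c_0-W(\tfrac12+\zeta)\big)\Theta=0 .
\end{aligned}
$$

Next, consider the loss
$$f_0(X)=\frac{c_0}2\|E\|^2-Wb\langle J,E\rangle-\frac W2\chi_R(X)\psi(X),$$
which does not depend on $\theta$. By Lemma A.3(ii), $f_\theta=f_0$ in a neighborhood of $X$ unless
$$\|E\|\le2R\rho\quad\text{and}\quad\langle E,\Theta\rangle\ge\tau\rho. \tag{A.3}$$

*Property 1.* For $X\in\mathcal M_r$ with $\|E\|<\tau\rho$, Lemma A.4 gives
$$f_\theta(X)-f_\theta(X^0)\ge\tfrac12(c_0-W/2)\|E\|^2-W\|E\|^3 .$$
Since $c_0-W/2>\mu$, the matrix $X^0$ is a strict local minimizer. Condition 5.1 gives $f_\theta(X^0)>f_\theta(X^*_\theta)$, so it is not a global one. The regularizer is nonnegative and vanishes at both $Z^0$ and $Z_\theta^*$. Hence $Z^0$ is a spurious local minimizer of $F$, and $\nabla F(Z^0)=0$. We also note that $\nabla f_\theta(X^0)=-W(b+1/2)J$.

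*Property 2.* Condition on the random seed of the algorithm, and run it on $f_0$. This produces $N$ queries and one output, none of which depends on $\theta$.

Put $t_0=\tau/(2R)\le1/24$. For a fixed $E\ne0$ we can write $\langle E,\Theta\rangle=\langle v,\theta\rangle$ with $\|v\|\le\|E\|$. By Lemma D.2 and a union bound, with probability at least $1-(N+1)e^{-rmt_0^2/2}$, each of the $N+1$ matrices satisfies $E=0$ or $\langle E,\Theta\rangle<t_0\|E\|$.

On this event no query satisfies (A.3), so the runs on $f_\theta$ and $f_0$ coincide. The matrix $\widehat E=\widehat X-X^0$ then satisfies
$$\|\widehat E-\rho\Theta\|^2\ge\|\widehat E\|^2-2t_0\rho\|\widehat E\|+\rho^2\ge(1-t_0^2)\rho^2 .$$
Consequently,
$$\|\widehat X-X^*_\theta\|\ge0.999\rho-\rho^2/2>0.99(\rho+\rho^2/2)\ge0.99\|X^0-X_\theta^*\|.$$
This proves the claim with $c_5=t_0^2/2$.

*Property 3.* Let $g=f_\theta-\frac\mu2\|\cdot\|^2$ and $K_0=\mu+C\sqrt m/\rho$. By Lemma A.5, for $X,Y\in\mathcal M_r$,
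$$D_g(Y,X)\ge\frac\xi2\|Y-X\|^2\ge\frac{\xi}{2K_0^2}\|\nabla g(Y)-\nabla g(X)\|^2 .$$
Lemma D.3 gives a convex function $\widetilde g$ with a $(K_0^2/\xi)$-Lipschitz gradient and with the same values and gradients as $g$ on $\mathcal M_r$. Take $\widetilde f_\theta=\widetilde g+\frac\mu2\|\cdot\|^2$. $\square$

### A.3 Proof of Corollary 5.6

Theorems 5.3 and 5.5 settle every ratio other than $\kappa_\star$. Suppose that $L/\mu=\kappa_\star$ and that suitable constants exist. Choose $0<\delta<\min\{\mu,c_3/2,1/c_1\}$.

Since $(L-\delta)/(\mu-\delta)>\kappa_\star$, Theorem 5.5 provides a loss $f_\theta$ with parameters $\mu-\delta$ and $L-\delta$, and with $\rho^2\le c_2$. The loss $f_\theta+\frac\delta2\|\cdot-X^*_\theta\|^2$ satisfies Condition 5.1 with parameters $\mu$ and $L$, and has $\epsilon=0$. For this loss, $\nabla F(Z^0)=\delta(Z^0-Z^*_\theta)$, which has norm $\delta\rho$. With $\eta=c_1/\sigma_1$, we obtain
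$$d^2(Z^1,Z^*_\theta)\ge(1-\eta\delta)^2\rho^2>(1-c_3\eta\sigma_r)\rho^2,$$
a contradiction. $\square$

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

The key step is the following scalar inequality, proved in Section C.1.

**Lemma B.1.** Let $T\ge1$, $w\geq 0$ and $I=[-T,T+1]$. Let $g\in C^1(I)$ satisfy $0\le g(y)\le wy^2/2$. Suppose that for each $x\in[0,1]$ there is a real number $u(x)$ such that
$$(u(x)-w)(y-x)^2\le2D_g(y,x)\le u(x)(y-x)^2\qquad\text{for all }y\in I .$$
Then $g'(1)\ge-(1+T^{-2})^2\,w/(\kappa_\star-1)$.

*Proof of Lemma A.1, case (a).* Consider the curve
$$X(y)=(U^*+yH_U)(V^*+yH_V)^\top=X^*+y\Delta+(y^2-y)B$$
in $\mathcal M_r$, and let $\varphi(y)=\bar f(X(y))$. Then $\varphi'(1)=\langle G,\Delta+B\rangle$ and
$$X(y)-X(x)=(y-x)\big(\Delta+(x+y-1)B\big).$$
For $x\in[0,1]$ and $y\in I$ we have $|x+y-1|\le T+1$. Young's inequality gives
$$m_-\le\|\Delta+(x+y-1)B\|^2\le m_+,\qquad m_\pm=(1\pm T^{-1})\|\Delta\|^2\pm(T+1)^3\|B\|^2 .$$
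By (3.1) and Condition 5.1, for $y\ne x$,
$$\mu m_-\le\frac{2D_\varphi(y,x)}{(y-x)^2}-2\langle\nabla\bar f(X(x)),B\rangle\le Lm_+ .$$
At $x=0$ this reads $\mu m_-y^2\le2\varphi(y)\le Lm_+y^2$. Therefore $g(y)=\varphi(y)-\mu m_-y^2/2$ satisfies the hypotheses of Lemma B.1 with $w=Lm_+-\mu m_-$, and
$$\varphi'(1)\ge\mu m_--\frac{(1+T^{-2})^2}{\kappa_\star-1}(Lm_+-\mu m_-).$$
As $T\to\infty$, the coefficient of $\|\Delta\|^2$ on the right tends to $(\kappa_\star\mu-L)/(\kappa_\star-1)>0$. Fix $T$, depending only on $\mu$ and $L$, so that this coefficient is positive. The claim follows from $\|B\|^2\le\|H\|^4/4$.

*Case (b).* Let $G_1$ be a best rank-one approximation of $G$, and put $Y=X-G_1/M\in\mathcal M_{r+1}$. Condition 5.2 gives
$$0\le\bar f(Y)\le\bar f(X)-\|G\|_2^2/(2M).$$
Hence
$$|\langle G,B\rangle|\le\tfrac12\|G\|_2\|H\|^2\le\bar f(X)+\tfrac M8\|H\|^4 .$$
Condition 5.1 gives $\langle G,\Delta\rangle\ge\bar f(X)+\frac\mu2\|\Delta\|^2$. Combining the two bounds proves the claim. $\square$

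### B.2 Proof of Lemma A.2

Let $\Pi$ be the orthogonal projector onto the column space of $V$. The matrix $Y=X-G\Pi/L=(X-G/L)\Pi$ belongs to $\mathcal M_r$. By Condition 5.1,
$$0\le\bar f(Y)\le\bar f(X)-\frac{\|G\Pi\|^2}{2L}\le\frac L2\|\Delta\|^2-\frac{\|G\Pi\|^2}{2L}.$$
Thus $\|GV\|\le L\|\Delta\|\|V\|_2$. In the same way, $\|G^\top U\|\le L\|\Delta\|\|U\|_2$. Each of the two blocks of $\nabla F(Z)$ therefore has norm at most
$$\|Z\|_2\big(L\|\Delta\|+\tfrac12\|S\|+\sqrt r\,\epsilon\big).$$
The Cauchy–Schwarz inequality finishes the proof. $\square$

### B.3 Proof of Lemma A.3

We use the extremal function behind Lemma B.1, which is constructed in Section C.2.

**Lemma B.2.** There are numbers $a\in(0,1)$ and $0<t_1<t_2<t_3$ with $t_2/t_1=1+a(\kappa_\star-1)$, a function $g\in C^1(\mathbb R)$, and a continuous function $u:\mathbb R\to[a,1]$ such that
$$(u(t)-1)(y-t)^2\le2D_g(y,t)\le u(t)(y-t)^2\qquad\text{for all }t,y. \tag{B.1}$$
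For $t\le t_1$, we have $g(t)=at^2/2$ and $u(t)=a$. For $t\ge t_2$, we have $g(t)=a(t-t_3)_+^2/2$ and $u(t)=1$.

*Proof of Lemma A.3.* Since $1+a/\zeta>t_2/t_1$, we can choose $t_*\in(t_2,t_3)$ such that $t_c=t_*/(1+a/\zeta)<t_1$. Let $\ell=t_*-t_c=at_c/\zeta$ and $b=1/2-a$. With $t=t_c+\ell s$, define
$$h_0(s)=\ell^{-2}\big(g(t)-at^2/2\big),\qquad\nu_0(s)=u(t)-a-\tfrac12 .$$

Property (i) for $(h_0,\nu_0)$ follows from (B.1) and $a\le u\le1$. The function $h_0$ is Lipschitz, because it is $C^1$ and affine on both tails. If $\tau$ is small enough, then $h_0=0$ and $\nu_0=-1/2$ on $(-\infty,2\tau]$, while $h_0$ is quadratic and $\nu_0=b$ on $[1-2\tau,1+2\tau]$. Moreover,
$$h_0'(1)=-at_*/\ell=-\zeta-a=b-\tfrac12-\zeta .$$

Obtain $h$ and $\nu$ by convolving $h_0$ and $\nu_0$ with the same even $C^\infty$ probability density supported in $[-\tau,\tau]$. Property (i) is preserved under averages of translates. Properties (ii) and (iii), and the bounds on the derivatives, follow from the preceding paragraph. $\square$

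### B.4 Proof of Lemma A.4

The matrices $X^0\pm J$ have $r+m$ nonzero singular values, all equal to one. By the Eckart–Young theorem, $\|E\mp J\|^2\ge m=\|J\|^2$. This is the first claim, and it is an instance of the local concavity bound of Barber and Ha (2017).

For the second claim, split $E$ into blocks, with $E_{11}$ of size $r\times r$. If $X\in\mathcal M_r$ and $\|E\|\le1/2$, then $E_{22}=E_{21}(I+E_{11})^{-1}E_{12}$. Hence
$$\psi(X)=\big\langle J_{22},\,E_{21}\Gamma(E_{11})E_{12}\big\rangle,\qquad\Gamma(A)=(I+A)^{-1}-I .$$
The right side is defined on the whole ball $\|E\|\le e$. On this ball, $\|\Gamma(E_{11})\|_2\le2e$ and $\Gamma$ is $4$-Lipschitz. Since $|\langle J_{22},A_1A_2A_3\rangle|\le\|A_1\|\|A_2\|_2\|A_3\|$, the right side is bounded by $2e^3$ and its gradient by $8e^2$. The claim follows because the ball is convex. $\square$

### B.5 Proof of Lemma A.5

In this proof, $\Delta=Y-X$, while $E$ and $s$ refer to $X$. All divergences are evaluated at $(Y,X)$. Let
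$$\Phi(X)=\rho^2h(s),\qquad\omega(X)=\chi_R(X)\nu(s),\qquad\mathbb B=\{X:\|E\|\le2R\rho\}.$$
We use the product rule
$$D_{\phi_1\phi_2}=\phi_1(X)D_{\phi_2}+\phi_2(X)D_{\phi_1}+\big(\phi_1(Y)-\phi_1(X)\big)\big(\phi_2(Y)-\phi_2(X)\big). \tag{B.2}$$

**Step 1: the cutoff.** We claim that
$$|D_{\chi_R\Phi}-\chi_R(X)D_\Phi|\le C_0\|\Delta\|^2/R, \tag{B.3}$$
where $C_0$ depends only on $\chi$ and $A=\sup|h'|$.

The function $\Phi$ is $A\rho$-Lipschitz and satisfies $|\Phi(X)|\le A\rho\|E\|$. The gradient and Hessian of $\chi_R$ are $O((R\rho)^{-1})$ and $O((R\rho)^{-2})$. These estimates give the required bound on the last term of (B.2). They also bound $\Phi(X)D_{\chi_R}$ when $\|E\|\le4R\rho$.

If $\|E\|>4R\rho$, then $D_{\chi_R}=\chi_R(Y)$, which vanishes unless $Y\in\mathbb B$. In that case $\|\Delta\|\ge\|E\|/2\ge2R\rho$, so $|\Phi(X)|\le2A\rho\|\Delta\|\le A\|\Delta\|^2/R$. This proves (B.3).

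We now fix $R\ge3$ such that $2WC_0/R\le\xi/2$. From here on, $C$ and the constants in $O(\cdot)$ depend only on $\mu$ and $L$, and $\rho$ is small in terms of $\mu$ and $L$.

**Step 2: the main estimate.** We claim that, for $X,Y\in\mathcal M_r$,
$$|2\chi_R(X)D_\Phi+2D_{\omega\psi}|\le\big(\tfrac12+C\sqrt\rho\big)\|\Delta\|^2. \tag{B.4}$$
The left side vanishes if neither point lies in $\mathbb B$, so assume that at least one does. Note that $|\omega|\le1/2$, that $\nabla\omega=O(\rho^{-1})$, and that the Hessian of $\omega$ is $O(\rho^{-2})$.

*Case 1: $\|\Delta\|\le\sqrt\rho$.* Put $e=\rho+\|\Delta\|\le2\sqrt\rho$. Both points are within $Ce$ of $X^0$. Using Lemma A.4, we have
$$|\omega(Y)-\omega(X)|\le C\min\{1,\|\Delta\|/\rho\}\le 2C\|\Delta\|/e,\qquad|\psi(Y)-\psi(X)|\le Ce^2\|\Delta\| .$$
If $X\in\mathbb B$, then $|\psi(X)D_\omega|\le C\rho^3\cdot\rho^{-2}\|\Delta\|^2$. If $X\notin\mathbb B$, then
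$$|D_\omega|=|\omega(Y)|\le C\min\{1,\|\Delta\|^2/\rho^2\}\le 4C\|\Delta\|^2/e^2,$$
while $|\psi(X)|\le Ce^3$. In both cases $\psi(X)D_\omega=O(e)\|\Delta\|^2$. Since $D_\psi=-q(\Delta)$, the rule (B.2) gives
$$2\chi_R(X)D_\Phi+2D_{\omega\psi}=\chi_R(X)\big[2D_\Phi-2\nu(s)q(\Delta)\big]+O(\sqrt\rho)\|\Delta\|^2 .$$

Write $\Delta=t\Theta+\Delta_\perp$ with $\langle\Delta_\perp,\Theta\rangle=0$. Because $\nabla q(\Theta)=\Theta$, we have $2q(\Delta)=t^2+2q(\Delta_\perp)$. By Lemma A.3(i), the expression in square brackets has absolute value at most
$$|2D_\Phi-\nu(s)t^2|+|\nu(s)|\,|2q(\Delta_\perp)|\le\tfrac12t^2+\tfrac12\|\Delta_\perp\|^2=\tfrac12\|\Delta\|^2 .$$

*Case 2: $\|\Delta\|>\sqrt\rho$.* For small $\rho$, exactly one of the two points lies in $\mathbb B$. If it is $Y$, then $\chi_R(X)=0$ and $D_{\omega\psi}=\omega(Y)\psi(Y)=O(\rho^3)$, which gives (B.4).

If it is $X$, then $|D_\Phi|\le2A\rho\|\Delta\|$ and
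$$
\begin{aligned}
D_{\omega\psi}&=-\psi(X)\big(\omega(X)+\langle\nabla\omega(X),\Delta\rangle\big)-\omega(X)\langle J-\nabla q(E),\Delta\rangle\\
&=-\omega(X)\langle J,\Delta\rangle+O(\rho\|\Delta\|).
\end{aligned}
$$
By Lemma A.4,
$$2|\langle J,\Delta\rangle|\le\|Y-X^0\|^2+\|E\|^2\le\|\Delta\|^2+C\rho\|\Delta\| .$$
Now (B.4) follows from $|\omega|\le1/2$ and $\rho\|\Delta\|\le\sqrt\rho\|\Delta\|^2$.

**Step 3: conclusion.** The Hessian of the last term in (A.2) is $O(\rho)$ everywhere, and the linear term does not contribute to $D_{f_\theta}$. Combining (B.3) and (B.4), we obtain, for $\rho\le\rho_0$ with $\rho_0$ small enough,
$$\big|2D_{f_\theta}-c_0\|\Delta\|^2\big|\le\big(\tfrac W2+\tfrac\xi2+C\sqrt\rho\big)\|\Delta\|^2\le\big(\tfrac W2+\xi\big)\|\Delta\|^2 .$$
This is the first claim, since $W/2+\xi=(L-\mu)/2-\xi$.

Finally, on all of $\mathbb B$ we have $|\psi|\le C\sqrt m\,\rho$ and $\|\nabla\psi\|\le C\sqrt m$. Hence the Hessian of $\omega\psi$ is $O(\sqrt m/\rho)$. The Hessians of the other terms in (A.2) are $O(1)$. $\square$

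## C Proofs of Auxiliary Lemmas in Appendix B

### C.1 Proof of Lemma B.1

The case $w=0$ is trivial. By scaling, we may assume that $w=1$. We may also assume that $g'(1)<0$. Let $\varepsilon=T^{-2}$.

**A fact about quadratics.** Suppose that $Q(x+z)=q_0+q_1z+q_2z^2$ is nonnegative for $|z|\le T$. Then
$$Q(x+z)+\varepsilon q_0z^2\ge0\qquad\text{for all }z\in\mathbb R. \tag{C.1}$$
Indeed, evaluating at $z=\pm T$ gives $q_2+\varepsilon q_0\ge|q_1|/T$, which proves (C.1) for $|z|\ge T$. Taking the discriminant in (C.1), we get
$$Q'(x)^2\le2Q(x)\big(Q''+2\varepsilon Q(x)\big). \tag{C.2}$$

**Eliminating $u(x)$.** For $x\in[0,1]$, let
$$P_x(y)=g(x)+g'(x)(y-x)+\tfrac12u(x)(y-x)^2 .$$
By hypothesis, $P_x(y)-\frac12(y-x)^2\le g(y)\le P_x(y)$ on $I$. Define $P(y)=P_1(y)+\frac\varepsilon2(y-1)^2$ and $k=P-g$. Since $g(1)\le1/2$, (C.1) shows that $P\ge0$ on $\mathbb R$. On $I$ we have
$$\varepsilon(y-1)^2\le2k(y)\le(1+\varepsilon)(y-1)^2 .$$

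The quadratics $P_x$ and $P-P_x+\frac12(\cdot-x)^2$ are nonnegative on $I$. They are tangent at $x$ to $g$ and $k$ respectively. Applying (C.2) to them gives
$$g'(x)^2\le2g(x)\big(u(x)+\varepsilon\big),\qquad k'(x)^2\le2k(x)\big(P''-u(x)+1+\varepsilon(1+\varepsilon)\big).$$
The two factors in parentheses sum to $P''+(1+\varepsilon)^2$.

Now divide $g$, $k$ and $P$ by $(1+\varepsilon)^2$, keeping their names. Put $a=P''$ and $p=-g'(1)>0$. On $[0,1]$ we obtain
$$2k(x)\le(1-x)^2,\qquad\frac{g'^2}{2g}+\frac{k'^2}{2k}\le1+a\quad\text{wherever }g,k>0. \tag{C.3}$$
It remains to show that $p\le1/(\kappa_\star-1)$.

**Polar coordinates.** Since $P\ge0$ and $P'(1)=-p\ne0$, we have $a>0$ and $g(1)>0$. Let $x_0$ be the largest zero of $g$ in $[0,1]$. Both $g$ and $k$ are positive on $(x_0,1)$. The inequality
$$0=P(x_0)-k(x_0)\ge g(1)+p(1-x_0)+\tfrac12(a-1)(1-x_0)^2$$
forces $a<1$.

Put $t_1=p/a$, change variables to $t=t_1+1-x$, and let $t_2=t_1+1-x_0$. Then $2P=at^2+\lambda$ for some constant $\lambda\ge0$. On $[t_1,t_2]$, write
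$$\sqrt{2g}=\varrho\sin\alpha,\qquad\sqrt{2k}=\varrho\cos\alpha,\qquad\varrho=\sqrt{at^2+\lambda},\qquad\alpha\in[0,\pi/2].$$
The angle $\alpha$ is continuous, is $C^1$ in the interior, and satisfies $\alpha(t_1)=\pi/2$ and $\alpha(t_2)=0$.

The second inequality in (C.3) says that this plane curve has bounded speed: $\varrho'^2+\varrho^2\alpha'^2\le1+a$. With $z=at^2/\varrho^2\in(0,1]$ we have $\varrho'^2=az$. Therefore
$$\alpha'^2\le\frac{z\,(1+a(1-z))}{at^2}\le\frac{z(2-z)}{at^2}\le\frac1{at^2}.$$
Integrating from $t$ to $t_2$ gives $t_2\ge t\exp(\sqrt a\,\alpha(t))$.

Write $\sqrt a=\tan\beta$ with $\beta\in(0,\pi/4)$, and choose $t\in(t_1,t_2)$ with $\alpha(t)=\pi/2-2\beta$. The first inequality in (C.3) gives
$$t-t_1\ge\varrho\cos\alpha\ge t\tan\beta\sin2\beta=t(1-\cos2\beta),$$
so $t\ge t_1/\cos2\beta$. By (1.1),
$$1\ge t_2-t_1\ge\frac p{\tan^2\beta}\left(\frac{e^{(\pi/2-2\beta)\tan\beta}}{\cos2\beta}-1\right)\ge p(\kappa_\star-1).\qquad\square$$

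### C.2 Proof of Lemma B.2

Equality in the preceding proof suggests taking $\lambda=0$ and $\alpha'=-1/(\sqrt a\,t)$, which describes a logarithmic spiral. Let $\beta$ attain the minimum in (1.1), and set
$$a=\tan^2\beta,\qquad t_1=\cos2\beta,\qquad t_2=e^{(\pi/2-2\beta)\tan\beta},\qquad t_3=1+\cos2\beta .$$
Then $t_1<1<t_2$ and $t_2/t_1=1+a(\kappa_\star-1)$. On $[1,t_2]$, the angle $\alpha(t)=\log(t_2/t)/\sqrt a$ decreases from $\pi/2-2\beta$ to $0$.

Define $v_1$ on $[0,t_2]$ and $v_2$ on $[t_1,\infty)$ by
$$
v_1(t)=\begin{cases}\sqrt a\,t,&0\le t\le t_1,\\ \sqrt{at^2-(t-t_1)^2},&t_1\le t\le1,\\ \sqrt a\,t\sin\alpha(t),&1\le t\le t_2,\end{cases}
\qquad
v_2(t)=\begin{cases}t-t_1,&t_1\le t\le1,\\ \sqrt a\,t\cos\alpha(t),&1\le t\le t_2,\\ \sqrt a\,t,&t\ge t_2.\end{cases}
$$
On $[1,t_2]$ we have
$$v_1'=-\frac{\cos(\alpha+\beta)}{\cos\beta},\qquad v_2'=\frac{\sin(\alpha+\beta)}{\cos\beta},\qquad v_1'^2+v_2'^2=1+a .$$
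On this interval, $v_1'$ decreases strictly from $-\sqrt a$ to $-1$, and $v_2'$ decreases from $1$ to $\sqrt a$.

At $t=1$, the formulas on both sides give
$$v_1=\sqrt a\cos2\beta,\qquad v_1'=-\sqrt a,\qquad v_2=2\sin^2\beta,\qquad v_2'=1 .$$
Values and derivatives also match at $t_1$ and $t_2$. Thus $v_1$ and $v_2$ are nonnegative, $C^1$ and concave on their domains. The tangent line to $v_1$ at $1$ is $\sqrt a(t_3-y)$. Since $v_1(t_2)=0$, strict concavity gives $t_2<t_3$.

Now define
$$
g(t)=\begin{cases}at^2/2,&t\le0,\\ v_1(t)^2/2,&0\le t\le t_2,\\ a(t-t_3)_+^2/2,&t\ge t_2,\end{cases}
\qquad
u(t)=\begin{cases}a,&t\le1,\\ v_1'(t)^2,&1\le t\le t_2,\\ 1,&t\ge t_2.\end{cases}
$$
These functions have the stated regularity and the stated form for $t\le t_1$ and $t\geq t_2$. We verify (B.1) in three cases.

*Case 1: $1\le t\le t_2$.* Let $\ell_1$ and $\ell_2$ be the tangent lines to $v_1$ and $v_2$ at $t$. We claim that
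$$ay^2-\ell_2(y)^2\le2g(y)\le\ell_1(y)^2\qquad\text{for all }y\in\mathbb R. \tag{C.4}$$

The upper bound follows from concavity on $[0,t_2]$, and is trivial on $[t_2,t_3]$. For the two tails, note that $\ell_1$ has slope at most $-\sqrt a$. Since $\ell_1(0)\ge0$, we get $\ell_1(y)\ge\sqrt a|y|$ for $y\le0$. Since $\ell_1(t)=v_1(t)\le\sqrt a(t_3-t)$, we get $\ell_1(y)\le\sqrt a(t_3-y)\le0$ for $y\ge t_3$.

For the lower bound, the function $ay^2-2g(y)$ vanishes for $y\le t_1$. For $y\ge t_1$ it is at most $v_2(y)^2$, and concavity gives $v_2(y)^2\le\ell_2(y)^2$.

Both quadratics in (C.4) are tangent to $2g$ at $t$. Their leading coefficients are $a-v_2'(t)^2=u(t)-1$ and $v_1'(t)^2=u(t)$. This is (B.1).

*Case 2: $t\le1$.* Let
$$g_-(y)=\tfrac12ay^2-\tfrac12(y-t_1)_+^2,\qquad g_+(y)=g_-(y)+\tfrac12(y-1)_+^2 .$$
Both functions equal $g$ on $(-\infty,1]$. Case 1 at the point $1$ shows that $g_-\le g\le g_+$ everywhere. Hence $D_{g_-}(y,t)\le D_g(y,t)\le D_{g_+}(y,t)$. The functions $g_\pm$ are $C^1$ and piecewise quadratic, with second derivatives in $[a-1,a]$. This gives (B.1).

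*Case 3: $t\ge t_2$.* Argue in the same way with
$$g_-(y)=\tfrac12a(y-t_3)_+^2,\qquad g_+(y)=g_-(y)+\tfrac12(t_2-y)_+^2 .$$
Both functions equal $g$ on $[t_2,\infty)$, and their second derivatives lie in $[0,1]$. They enclose $g$ because $g\ge0$ and because Case 1 holds at the point $t_2$. $\square$

## D Other Auxiliary Lemmas

**Lemma D.1** (Tu et al., 2015). For any $Z,Z'\in\mathbb R^{(d_1+d_2)\times r}$,
$$\|ZZ^\top-Z'Z'^\top\|^2\ge2(\sqrt2-1)\,\sigma_r^2(Z')\,d^2(Z,Z').$$

**Lemma D.2** (Ball, 1997). If $\theta$ is uniform on the unit sphere of $\mathbb R^k$, $v$ is a unit vector and $0\le t<1$, then $\mathbb P(\langle v,\theta\rangle\ge t)\le e^{-kt^2/2}$.

**Lemma D.3** (Azagra and Mudarra, 2017). Let $\mathcal S$ be a subset of a Hilbert space $\mathcal H$. Suppose that $g:\mathcal S\to\mathbb R$, $G:\mathcal S\to\mathcal H$ and $M>0$ satisfy
$$g(y)-g(x)-\langle G(x),y-x\rangle\ge\frac1{2M}\|G(y)-G(x)\|^2\qquad\text{for all }x,y\in\mathcal S .$$
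Then there is a convex function on $\mathcal H$ with an $M$-Lipschitz gradient whose values and gradients on $\mathcal S$ are $g$ and $G$.
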